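# The Exact Price of Local Queries in Linear Volume Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local sketch estimates the volume of a key from a few counters, whereas a global sketch solves for all volumes at once. We ask how much accuracy locality must cost. We consider all linear sketches with $m$ real counters and fully random hashing in which a query knows the set of $n$ keys and reads $d$ counters determined by the queried key.

For fixed $d$ and $n/m\to\lambda$, we prove that the optimal fraction of keys recovered with nearly zero error is exactly $\mathbb E\min\{Z,d\}/(\lambda d)$, where $Z$ is Poisson with mean $\lambda d$. At $n=m$, where a global sketch can recover every key, the best local sketch thus loses a fraction $d^de^{-d}/d!\sim1/\sqrt{2\pi d}$. We also find the optimal fraction for zero error. For Gaussian volumes and $n=m$, we find the optimal mean squared error up to a factor $O(\sqrt{\log d})$. Finally, if the choice of counters may depend on the whole key set, a sketch with very large coefficients reduces the loss at $n=m$ to $O(d^{-0.618})$.

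## 1 INTRODUCTION

Per-key volume estimation is a basic task in stream processing. Da Dalt, Scherrer and Perrig [1] divide the sketches for this task into two classes. *Local* sketches answer a query from a handful of counters. *Global* sketches, such as the PR-Sketch [2], are more accurate but solve a large optimization problem. The CB-, CCA- and CCB-Sketch of [1] narrow this gap by using priors and counter cardinalities.

These three sketches share one data structure, so the remaining gap could be due either to that structure or to locality itself. This raises a question: *how accurate can a query be if it reads $d$ counters of an arbitrary linear sketch and knows everything about the key set?*

The design space is large. Coefficients may be dense or of very different magnitudes, and the counters read by different keys may overlap in any pattern. Nevertheless, the question has an exact answer (Table 1).

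**Table 1: Fraction of keys not recovered, for $n=m\to\infty$ and a known key set.**

| Query | Required error | Fraction lost |
|---|---|---|
| The key's $d$ counters in the table of [1] | nearly zero | at least $1-1/e$ |
| Best $d$-local sketch | zero | $\sim\sqrt{\ln d/d}$ |
| Best $d$-local sketch | nearly zero | $d^de^{-d}/d!$ |
| $d$ counters chosen from the key set | nearly zero | at most $1.5\,d^{-0.618}$ |
| Global | zero | $0$ |

Our contributions, in the model of §2.1, are the following:

- **Exact trade-off:** For every $d$ and every load, a simple block design is asymptotically optimal for nearly-zero-error recovery (§5.1). A subsampled variant is optimal for zero error (§5.2).
- **Mean squared error:** For Gaussian volumes and $n=m$, the optimal normalized error lies between $(1/e-o(1))/\sqrt{d\ln d}$ and $1/\sqrt{2\pi d}$ (§5.3). On the table of [1], it is at least $1/4$ for every $d$ (§5.4).
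- **Adaptive queries:** Choosing the counters from the key set breaks the square-root law (§6).

## 2 BACKGROUND

### 2.1 Problem Definition

A stream assigns a total volume $a_g\in\mathbb R$ to each key $g$ in a set $\mathcal I$ of $n$ keys. A *$d$-local sketch* with $m$ counters is a distribution $\nu$ over pairs $(v,T)$, where $v\in\mathbb R^m$ and $T$ is a set of $d$ counters. Hashing gives each key an independent pair $(v_g,T_g)\sim\nu$, and the counters hold $V=\sum_g a_gv_g$.

A query for $f$ reads the counters in $T_f$. It also knows $\mathcal I$ and all pairs, and hence any cardinality table. We place no limit on update time, computation or arithmetic precision.

For a fixed queried key $f$, let $u_g\in\mathbb R^d$ be the restriction of $v_g$ to $T_f$. For a key set $J$, define
$$M(J)=\sum_{g\in J\setminus\{f\}}u_gu_g^\top,\qquad \rho_f(J)=\min\{y^\top M(J)y:\langle y,u_f\rangle=1\},$$
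$$e_f(J)=\min_y\;(1-\langle y,u_f\rangle)^2+y^\top M(J)y=\frac{\rho_f(J)}{1+\rho_f(J)}.$$
If $u_f=0$, then $\rho_f=\infty$ and $e_f=1$. We call $e_f=e_f(\mathcal I)$ the *error* of $f$.

For i.i.d. volumes with mean $\mu$ and variance $\sigma^2$, independent of the hashing, $\sigma^2e_f$ is the mean squared error of the best affine estimate. Under a normal prior, as in [1], it is the posterior variance, so no estimate does better. Moreover, $e_f=0$ exactly when the counters read determine $a_f$ for all real volumes.

We use two facts. First, $M(J')\succeq cM(J)$ implies $\rho_f(J')\ge c\rho_f(J)$. In particular, adding keys never lowers the error. Second, $1-e_f$ is the $f$-th diagonal entry of the orthogonal projection of $\mathbb R^{\mathcal I}$ onto the span of the sketch rows in $T_f$. Projecting onto all rows and taking the trace gives
$$\sum_{f\in\mathcal I}(1-e_f)\le m.\tag{1}$$

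Fix $d\geq1$ and a load $\lambda>0$, and let $n=\lceil\lambda m\rceil$. The optimal recovery rate and the optimal mean error are
$$R_d(\lambda,\eta)=\limsup_{m\to\infty}\sup_\nu\mathbb P[e_f\le\eta],\qquad D_d(\lambda)=\liminf_{m\to\infty}\inf_\nu\mathbb E\,e_f.$$
*Nearly zero error* refers to the limit $\eta\downarrow0$, taken after $m\to\infty$.

Let $Z$ be Poisson with mean $\lambda d$, and let $\Gamma_d$ be a sum of $d$ independent standard exponentials. Define
$$F_d(\lambda)=\frac{\mathbb E\min\{Z,d\}}{\lambda d}=\mathbb E\min\Big\{1,\frac{\Gamma_d}{\lambda d}\Big\}.\tag{2}$$
The two forms agree because both equal $\frac1{\lambda d}\int_0^{\lambda d}\mathbb P[\mathrm{Poi}(s)\le d-1]\,ds$. In particular, $F_d(1)=1-d^de^{-d}/d!$.

### 2.2 Trade-Offs in Previous Approaches

Work on better estimators, such as [1, 3, 4], fixes the data structure. Work on recovering many keys jointly bounds space and update cost: Price [5] treats a known key set, and Klausen, Pagh and Walzer [6] recover all keys from $(1+e^{-\Omega(c)})n$ cells with $O(c)$ work per update. Neither determines how many counters a single query needs.

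The closest converse results that we know concern other models. Makhdoumi et al. [7] show that linear encoders with bounded decoding locality cannot compress a Bernoulli source with vanishing block error. Their decoder does not know the support. Stefanović, Paolini and Liva [8] bound coded slotted ALOHA with multi-packet reception by an area argument. We use an area argument in §5.2, but that argument does not cover positive error. We know of no earlier bound over all local linear sketches that improves on the counting bound (1) in our setting.

Our constructions use familiar ideas. Blocks appear in blocked Bloom filters [9], and the random priorities below imitate the capture effect in ALOHA [10]. The main new content is that no other design does better.

## 3 DATA STRUCTURE AND ALGORITHMS

### 3.1 Data Structure

The *Block-Sketch* has $\lfloor m/d\rfloor$ blocks of $d$ counters. Each key $g$ is hashed to a uniform block, a standard Gaussian vector $z_g\in\mathbb R^d$, and a uniform priority $r_g\in[0,1]$. Its vector $v_g$ equals $u_g=L^{r_g}z_g$ on its block and zero elsewhere, where $L\ge1$ is a parameter. A query reads the key's block.

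### 3.2 Algorithms

An update adds a multiple of $u_g$ to one block. For each block $b$, we compute $M_b=\sum u_gu_g^\top$ and $s_b=\sum u_g$ over its keys. The estimate is
$$\hat a_f=\mu+u_f^\top M_b^{+}(V_b-\mu s_b),$$
where $M_b^+$ is the pseudoinverse. Thus $M_b$ and $s_b$ play the role of the cardinality table in [1]. After $O((n+m)d^2)$ preprocessing, each query takes $O(d)$ time.

### 3.3 Accuracy

A block with $j$ keys almost surely has rank $\min\{j,d\}$. The values $1-e_f$ of its keys sum to this rank. Block occupancies tend to $Z$, so for every $L$, including $L=1$,
$$\mathbb E\,e_f\to1-F_d(\lambda).\tag{3}$$

Next, let $f$ be among the $\min\{j,d\}$ keys of highest priority in its block. Choose $y_0$ with $\langle y_0,z_f\rangle=1$ that is orthogonal to the vectors of the other such keys, and put $y=L^{-r_f}y_0$. Every remaining key $g$ has $\langle y,u_g\rangle=L^{r_g-r_f}\langle y_0,z_g\rangle$, which tends to zero as $L\to\infty$. Hence
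$$R_d(\lambda,\eta)\ge F_d(\lambda)\quad\text{for all }\eta>0.\tag{4}$$

## 4 COUNTING DECODERS

The converse has two steps. We first show that a sketch of rank $m$ admits only a limited number of decoders of a certain kind. We then show that accurate local queries produce many such decoders.

Throughout this section, $\mathcal U$ is a finite set of keys with fixed pairs. We also allow an unlimited supply of *dummy* keys with zero vectors.

### 4.1 A Rank Bound

A *$(k,\gamma)$-certificate* for $f\in\mathcal U$ is a triple $(A,B,y)$. Here $A$ and $B$ are disjoint sets of keys other than $f$, with $|A|\le k$ and $|B|=d-1$. The vector $y\in\mathbb R^m$ satisfies
$$\langle y,v_f\rangle=1,\qquad\sum_{g\in\mathcal U\setminus(A\cup\{f\})}\langle y,v_g\rangle^2\le\gamma.$$
A list of certificates is *skew* if $A_i\cap B_j\ne\emptyset$ whenever $i<j$.

The next proof adapts the exterior-algebra proof of the skew Bollobás inequality [11, 12]. We tensor its determinants with the sketch, which treats all keys at once.

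**Lemma 1.** *For all $d\ge1$, $k\ge0$ and $\delta\in(0,1)$, there is $\gamma=\gamma(d,k,\delta)>0$ with the following property. If each $f\in\mathcal U$ has a skew list of $t_f\le b:=\binom{k+d-1}{d-1}$ many $(k,\gamma)$-certificates, then*
$$(1-\delta)^2\sum_ft_f\le m\binom{k+d}{d}.$$

*Proof.* Pad each set $A$ to size $k$ with unused dummies, and order all sets arbitrarily. Give each key $g$ an independent uniform unit vector $p_g\in\mathbb R^{k+d}$. Choose $\kappa\in(0,1]$ such that the determinant of $k+d$ such vectors has absolute value below $\kappa$ with probability at most $\delta$.

Retain a certificate $(A,B,y)$ of $f$ if $|\det(p_A,p_B,p_f)|\ge\kappa$. Fix an outcome that retains $s\ge(1-\delta)\sum_ft_f$ certificates. For retained certificates $\alpha$ and $\beta$, belonging to keys $f_\alpha$ and $f_\beta$, set
$$X_{\alpha\beta}=\langle y_\alpha,v_{f_\beta}\rangle\cdot\det(p_{A_\alpha},p_{B_\beta},p_{f_\beta}).$$
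By Laplace expansion, the determinant is an inner product, in dimension $\binom{k+d}d$, of a vector depending on $\alpha$ and a vector depending on $\beta$. Therefore $\operatorname{rank}X\le m\binom{k+d}d$.

Write $X=X_0+X_1$, where $X_0$ consists of the diagonal blocks $f_\alpha=f_\beta$. Skewness makes each block triangular. A block has size at most $b$, entries of absolute value at most $1$, and diagonal entries of absolute value at least $\kappa$. Its determinant is thus at least $\kappa^b$ in absolute value, and its norm is at most $b$. Hence $\|X_0^{-1}\|\le(b/\kappa)^b$.

In row $\alpha$ of $X_1$, entries with $f_\beta\in A_\alpha$ vanish because the determinant has a repeated column. The other entries are at most $|\langle y_\alpha,v_{f_\beta}\rangle|$ in absolute value, and each key indexes at most $b$ columns. So each row of $X_1$ has squared norm at most $b\gamma$.

Take $\gamma=\delta b^{-1}(\kappa/b)^{2b}$. Then $E=X_1X_0^{-1}$ satisfies $\|E\|_F^2\le\delta s$. On the kernel of $I+E$, the matrix $E$ acts as $-I$, so this kernel has dimension at most $\delta s$. Therefore $\operatorname{rank}X=\operatorname{rank}(I+E)\ge(1-\delta)s$. □

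### 4.2 Constructing the Certificates

Fix $f\in\mathcal U$. Let $J$ contain each other key independently with probability $p\in(0,1)$. We consider decision trees that ask questions of the form "is $g\in J$?". At each node, $A$ and $B$ denote the keys answered no and yes so far.

**Lemma 2.** *For $\gamma>0$ and $\delta\in(0,1)$, there are $\eta=\eta(d,p,\gamma,\delta)>0$ and a decision tree such that:*

1. *every accepting leaf has $|B|\le d-1$ and $\rho_f(\mathcal U\setminus A)\le\gamma$;*
2. *$\mathbb P[e_f(J)\le\eta]\le\mathbb P[\text{accept}]+\delta$.*

*Proof.* The tree uses the pivoting rule of QR factorization. Let $W$ be the set of unasked keys other than $f$, and let $S=\operatorname{span}\{u_g:g\in B\}$. At each node:

- If $\rho_f(\mathcal U\setminus A)\le\gamma$, accept.
- Otherwise, if $u_g\in S$ for all $g\in W$, reject.
- Otherwise, ask about a key $g\in W$ whose vector $u_g$ is farthest from $S$.

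The vectors of $B$ are linearly independent, and a question is asked only when $S\ne\mathbb R^d$. Acceptance occurs only at the root or directly after a no. This proves claim 1.

Consider a rejecting leaf, with $B=\{b_1,\dots,b_j\}$ in the order asked. Let $q_1,\dots,q_j$ be the Gram–Schmidt basis of their vectors, and let $h_i=\langle u_{b_i},q_i\rangle>0$. By the pivoting rule, $|\langle u_g,q_i\rangle|\le h_i$ for every $g\in W\cup\{b_{i+1},\dots,b_j\}$.

For $g\in W$, write $u_g=\sum_ic_iu_{b_i}$. Taking the inner product with $q_i$ gives $|c_i|\le1+\sum_{l>i}|c_l|$, so $|c_i|\le2^{j-i}$. With inverses taken on $S$, it follows that
$$u_g^\top M(B)^{-1}u_g=\sum_ic_i^2\le4^d.$$

Put $K=4^{d+1}d/\delta$, $Q=KM(B)+pM(W)$ and $w_g=Q^{-1/2}u_g$. Then $\|w_g\|^2\le4^d/K$ for $g\in W$, and $p\sum_{g\in W}\|w_g\|^2\le d$. Conditionally on the leaf, the keys of $W$ still belong to $J$ independently. Hence
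$$\mathbb E\Big\|\sum_{g\in W}(\mathbf 1_{g\in J}-p)\,w_gw_g^\top\Big\|_F^2\le p\sum_{g\in W}\|w_g\|^4\le\frac\delta4.$$
With conditional probability at least $1-\delta$, this norm is at most $1/2$. In that case,
$$KM(J)\succeq KM(B)+M(W\cap J)\succeq\tfrac12Q\succeq\tfrac p2M(\mathcal U\setminus A).$$
Since the leaf rejects, we get $\rho_f(J)>p\gamma/(2K)$. Claim 2 follows with $\eta=p\gamma/(2K+p\gamma)$. □

## 5 THEORETICAL ANALYSIS

### 5.1 Nearly Zero Error

**Theorem 1.** *For every $d\ge1$ and $\lambda>0$,*
$$\lim_{\eta\downarrow0}R_d(\lambda,\eta)=F_d(\lambda).$$

*Proof.* By (4), only the upper bound remains. Fix $\delta,p\in(0,1)$ and put $q=1-p$. Choose $\gamma$ so that Lemma 1 applies for every $k\le\lceil\lambda d/p\rceil$, and take $\eta$ from Lemma 2. Neither depends on $m$ or $\nu$.

Draw a set $\mathcal U$ of $N=\lfloor(1-\delta)n/p\rfloor$ keys with independent pairs from $\nu$. The sample $J$ of §4.2 has fewer than $n$ keys with probability $1-o(1)$. By monotonicity,
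$$\mathbb P[e_f\le\eta]\le\mathbb P[e_f(J)\le\eta]+o(1),$$
uniformly in $\nu$. By symmetry, it suffices to fix the pairs and bound the average of $\mathbb P[e_f(J)\le\eta]$ over $f\in\mathcal U$.

Take the tree of Lemma 2 for each $f$. Extend each accepting leaf by asking about dummies, each present with probability $p$, until there are exactly $d-1$ yes answers. The acceptance probability is unchanged. Let $t_f(k)$ be the number of extended accepting leaves with at most $k$ no answers.

The answer strings of these leaves form a prefix-free set. They therefore stay distinct when no answers are appended until there are exactly $k$. This gives $t_f(k)\le\binom{k+d-1}{d-1}$.

Each of these leaves provides a $(k,\gamma)$-certificate. Order the leaves lexicographically, with no before yes. Where two leaves diverge, the key asked lies in the set $A$ of the earlier leaf and in the set $B$ of the later one. The list is thus skew. Lemma 1 and the identity $\binom{k+d}d=\frac{k+d}d\binom{k+d-1}{d-1}$ yield
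$$\frac1N\sum_ft_f(k)\le\binom{k+d-1}{d-1}\min\Big\{1,\frac{m(k+d)}{(1-\delta)^2dN}\Big\}.\tag{5}$$
For $k>\lceil\lambda d/p\rceil$ and large $m$, the minimum equals $1$ because $N\le\lambda m/p$. So (5) holds for all $k\geq0$.

A leaf with $i$ no answers has probability $p^{d-1}q^i=\sum_{k\ge i}p^dq^k$. Hence the tree of $f$ accepts with probability $\sum_kt_f(k)p^dq^k$.

Let $G$ be the number of Bernoulli($p$) trials up to the $d$-th success, so that $\mathbb P[G=k+d]=\binom{k+d-1}{d-1}p^dq^k$. We multiply (5) by $p^dq^k$, sum over $k$, and use $m/N\to p/((1-\delta)\lambda)$. With Lemma 2, this gives
$$R_d(\lambda,\eta)\le\delta+\mathbb E\min\Big\{1,\frac{pG}{(1-\delta)^3\lambda d}\Big\}.$$
The left side is nondecreasing in $\eta$, so the right side bounds its limit as $\eta\downarrow0$. As $p\to0$, the variable $pG$ converges in distribution to $\Gamma_d$. Letting $\delta\to0$ and applying (2) completes the proof. □

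At $n=m$, recovering all but an $\varepsilon$-fraction of the keys with nearly zero error therefore takes $d\sim1/(2\pi\varepsilon^2)$ counters per query.

### 5.2 Zero Error

The optimal rate is discontinuous at $\eta=0$.

**Theorem 2.** *For every $d\ge1$ and $\lambda>0$,*
$$R_d(\lambda,0)=\max_{0<x\le1}x\,\mathbb P[\mathrm{Poi}(x\lambda d)\le d-1].$$

*Proof.* For the lower bound, use the Block-Sketch with $L=1$, but give each key the zero vector with probability $1-x$. A participating key is recovered exactly if at most $d-1$ others participate in its block.

For the upper bound, let the other keys arrive as a Poisson process of rate $1$. Let $\tau$ be the first time at which their vectors $u_g$ span $u_f$. The error of $f$ is zero exactly before $\tau$. If $\tau>s$, then $v_f$ lies outside the span of the full vectors present at time $s$. The probability of the latter event is the derivative of their expected rank. Integrating over $s$ gives $\mathbb E\tau\le m$.

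Given the pair of $f$, the span of the $u_g$ is a Markov jump process with at most $d$ jumps. Conditionally on its jump chain, $\tau=\sum_{i=1}^dc_iE_i$, where $c_i\ge0$ and the $E_i$ are independent standard exponentials. The sum $\Gamma_d=\sum_iE_i$ is independent of the ratios $E_i/\Gamma_d$. Hence $\tau=\Gamma_d\,\theta m/d$, where $\theta\ge0$ is independent of $\Gamma_d$ and $\mathbb E\theta\le1$.

For $\lambda'<\lambda$, it follows that
$$\mathbb P[\tau>\lambda'm]=\mathbb E\,g(\theta),\qquad g(\theta)=\mathbb P[\Gamma_d>\lambda'd/\theta],\quad g(0)=0.$$
The derivative of $g$ is proportional to $\theta^{-d-1}e^{-\lambda'd/\theta}$, so $g$ is increasing, first convex and then concave. Its least concave majorant is nondecreasing and takes the value $\max_{\theta\ge1}g(\theta)/\theta$ at $1$. By Jensen's inequality, this value bounds $\mathbb E\,g(\theta)$.

Fewer than $n$ keys arrive by time $\lambda'm$ with probability $1-o(1)$. Substituting $x=1/\theta$ and letting $\lambda'\uparrow\lambda$ proves the claim. □

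At $\lambda=1$, the normal approximation with $x=1-z/\sqrt d$ shows that the loss is $(1+o(1))\sqrt{\ln d/d}$.

### 5.3 Mean Squared Error

Write $\Lambda(x)=x-1-\ln x$.

**Theorem 3.** *The optimal mean error satisfies the following bounds, where $o(1)$ refers to $d\to\infty$.*

1. *For $\lambda=1$: $\ \dfrac{1/e-o(1)}{\sqrt{d\ln d}}\le D_d(1)\le\dfrac1{\sqrt{2\pi d}}$.*
2. *For fixed $\lambda<1$: $\ D_d(\lambda)=e^{-(\Lambda(\lambda)+o(1))d}$.*
3. *For $\lambda>1$: $\ 0\le D_d(\lambda)-(1-1/\lambda)\le e^{-\Lambda(\lambda)d}$.*

*Proof.* The upper bounds follow from (3), Stirling's formula and the Poisson Chernoff bounds. Indeed, $1-F_d(\lambda)\le\mathbb P[Z\ge d]$, and for $\lambda>1$ we have $1/\lambda-F_d(\lambda)\le\mathbb P[Z\le d]$. The lower bound in claim 3 is (1).

For the other lower bounds, let $h(s)$ be the mean error of a key that competes with $\mathrm{Poi}(sm)$ others. Taking expectations in (1) gives $sm(1-h(s))\le m$, so $h(s)\ge1-1/s$.

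We claim that $h(s)/s^d$ is log-convex. Let $J$ be the set of other keys and $M_\varepsilon=M(J)+\varepsilon I$. The error is the limit, as $\varepsilon\downarrow0$, of
$$\frac{\det M_\varepsilon}{\det(M_\varepsilon+u_fu_f^\top)}=\sum_{B\subseteq J,\ |B|\le d}\frac{\varepsilon^{d-|B|}\,\mathrm{Gr}(B)}{\pi^d}\int_{\mathbb C^d}e^{-\varepsilon\|z\|^2-|\langle z,u_f\rangle|^2}\prod_{g\in J}e^{-|\langle z,u_g\rangle|^2}\,dz.$$
Here $\mathrm{Gr}(B)$ is the Gram determinant of the vectors $u_g$ with $g\in B$. The identity combines the Cauchy–Binet formula with the complex Gaussian integral.

Condition on the pair of $f$. By the Mecke formula for Poisson processes,
$$\mathbb E\sum_{|B|=j}\mathrm{Gr}(B)\prod_{g\in J}e^{-|\langle z,u_g\rangle|^2}=s^jc_j(z)\,e^{-s\psi(z)},$$
where $\psi(z)=m\,\mathbb E[1-e^{-|\langle z,u_g\rangle|^2}]$, and $c_j(z)\ge0$ does not depend on $s$. After division by $s^d$, the regularized mean error is thus a positive mixture of the log-convex functions $s^{j-d}e^{-s\psi}$. Hölder's inequality and the limit $\varepsilon\downarrow0$ prove the claim.

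Take $\lambda\le1<s_1<s_2$ and write $s_1=w\lambda+(1-w)s_2$. Log-convexity, $h(s_2)\le1$ and $h(s_1)\ge1-1/s_1$ give
$$w\ln h(\lambda)\ge\ln(1-1/s_1)-d\,\Delta,\qquad\Delta=\ln s_1-w\ln\lambda-(1-w)\ln s_2.\tag{6}$$
This bound is independent of $m$ and $\nu$ and continuous in $\lambda$. Applying it at $\lambda'\uparrow\lambda$, as in Theorem 2, shows that it also holds for $D_d(\lambda)$.

For $\lambda=1$, take $s_2=1+b$ with $b=\sqrt{\ln d/d}$, and $1-w=1/\ln d$. Then $d\Delta\le d(1-w)b^2/2=1/2$ and $1-1/s_1\sim1/\sqrt{d\ln d}$. Raising to the power $1/w$ costs a further factor $e^{-1/2+o(1)}$, which proves claim 1.

For $\lambda<1$, the inequality $\ln(s_1/s_2)\le s_1/s_2-1$ gives $\Delta\le w\Lambda(\lambda/s_2)$. Letting $d\to\infty$ and then $s_2\downarrow1$ proves claim 2. □

### 5.4 Comparison to the CB-, CCA- and CCB-Sketch

These sketches use $d$ arrays of $m/d$ counters. A query reads one counter per array and the total stream volume. Let $n=m\to\infty$.

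With probability tending to $1$, the $d$ counters of $f$ share no other key. The numbers $N_1,\dots,N_d$ of other keys in them tend to independent $\mathrm{Poi}(d)$ variables. The total volume adds only an observation whose noise variance tends to infinity. The limiting error is therefore
$$\frac1{1+\sum_i1/N_i}\ \ge\ \prod_i\frac{N_i}{N_i+1},$$
where the left side is zero if some $N_i=0$. The product has mean $(1-(1-e^{-d})/d)^d$, which is at least $1/4$ for every $d$. Moreover, an error below $1/(d+1)$ requires some $N_i=0$, which has probability at most $de^{-d}\le1/e$.

For Gaussian volumes, no estimator on these counters can therefore have normalized mean squared error below $1/4$. The Block-Sketch achieves $0.140$ with $d=8$ and $0.099$ with $d=16$.

## 6 ADAPTIVE QUERIES

So far, $T_f$ has depended only on the hash value of $f$. This restriction matters. Let $\varphi=(1+\sqrt5)/2$.

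**Theorem 4.** *Let $d\ge2$ and $\eta>0$. For all large $n=m$, there are a linear sketch with i.i.d. vectors $v_g$ and a rule that chooses $d$ counters for each key from $(v_g)_{g\in\mathcal I}$ such that*
$$\mathbb P[e_f>\eta]\le1.5\,d^{-1/\varphi}.$$

*Proof.* Put $X=d^{1/\varphi}-1$ and $\omega(x)=\exp(e^{\beta(X-x)})$, where $\beta$ is a large parameter. Each key $g$ draws an independent uniform time $x_{gj}\in[0,m]$ for each counter $j$. If $x_{gj}<X$, we join $g$ to $j$ by an edge and set $v_g(j)=\omega(x_{gj})$. Otherwise $v_g(j)=0$. Match keys to counters greedily, scanning the edges in order of time.

*Decoding.* Suppose that $f$ is matched to $j$ at time $x$, and let $C=\{g:x_{gj}<x\}$. Each $g\in C$ was matched before $x_{gj}$, because $j$ was still free then. Define recursively
$$y_f=\frac{\mathbf 1_j-\sum_{g\in C}v_g(j)\,y_g}{\omega(x)},\qquad t(f)=1+\sum_{g\in C}t(g).$$
The vector $y_f$ uses at most $t(f)$ counters. Its residual $r_f=(\langle y_f,v_h\rangle-\mathbf 1_{h=f})_{h\in\mathcal I}$ satisfies
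$$\omega(x)\|r_f\|\le\sum_{h:\,x<x_{hj}<X}\omega(x_{hj})+\sum_{g\in C}\omega(x_{gj})\|r_g\|.$$

Fix a finite graph with distinct times and let $\beta\to\infty$. For $x<x'$, we have $\omega(x')=o(\omega(x)^{1/2})$. Induction on the matching time gives $\|r_f\|\le\omega(x)^{-1/2}$ for large $\beta$: the first sum is $o(\omega(x)^{1/2})$, and the second tends to zero because $g$ was matched before $x_{gj}$. Hence $\|r_f\|^2$, which bounds the error of the decoder $y_f$, tends to zero.

*Cost.* As $m\to\infty$, the neighborhood of $f$ converges to the Poisson-weighted infinite tree truncated at $X$ (see [13] for greedy matchings on this tree). The decoder depends only on paths from $f$ with decreasing times and on the edges incident to them. The expected number of such paths is $e^X$, so this structure is almost surely finite. We may therefore compute in the tree. We may also choose $\beta$, independently of $m$, so that the probability that $f$ is matched with $\|r_f\|^2>\eta$ is arbitrarily small.

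Call a child reached by an edge at time $x$ *available* if it is unmatched at time $x$ within its own subtree. Let $u(x)$ be the probability of this event. The root is matched to its first available child. Thus $u(x)=\exp(-\int_0^xu)$, which gives $u(x)=1/(1+x)$.

Let $c(x)=\mathbb E[t(f);\,f\text{ is matched before }x]$. The matching time has density $u(x)^2$. Given a match at time $x$, the counter has no available child before $x$. Its unavailable children form a Poisson process that is unaffected by this conditioning. Consequently,
$$c'(x)=\frac{1+\int_0^xc(z)\,dz}{(1+x)^2},\qquad c(0)=0.$$
The solution is $c(x)=\big((1+x)^{\varphi-1}-(1+x)^{-\varphi}\big)/\sqrt5$.

By Markov's inequality, $f$ is unmatched or has $t(f)>d$ with probability at most
$$\frac1{1+X}+\frac{c(X)}d\le\Big(1+\frac1{\sqrt5}\Big)d^{-1/\varphi}.$$
The slack up to $1.5$ absorbs the approximation errors. □

Since $1/\varphi>0.618$, this loss is smaller than that of every $d$-local sketch once $d\ge10^5$. The coefficients are far too large for practical use, so the theorem serves to separate the two query models.

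## 7 CONCLUSION

For linear sketches with a known key set and fixed query counters, we have determined the exact price of locality for both zero-error and nearly-zero-error recovery. Block designs are optimal in both cases.

Two questions remain open. We conjecture that $D_d(\lambda)=1-F_d(\lambda)$, but at $\lambda=1$ our bounds differ by a factor of order $\sqrt{\log d}$. We also do not know the optimal exponent for adaptively chosen counters.
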